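# THE PRICE OF NORMALIZATION FOR THE POINTWISE RISKS OF DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the usual integrated losses, a density estimator can be made bona fide without changing its rate of convergence. We show that this fails for the pointwise loss $(\sqrt{f_n(x)}-\sqrt{f(x)})^2$, and we determine the price for two general kinds of model.

There is a class of densities on the line, bounded by 1, for which a non-normalized estimator has risk at most $2^{-n}$ at every point, while every bona fide estimator has maximal risk at least 1. For local models built from finitely many convex sets, with contamination of size $1/n$ allowed, two moduli give the minimax risk of estimators of mass at most 1, up to a logarithmic factor in the sample size. For locally constant models we obtain, without contamination, a geometric formula which is sharp up to logarithmic factors. With large half-spaces in dimension $d\ge3$ as the regions of constancy, normalization changes the root risk from $n^{-1/2}$ to $n^{-2/(d+1)}$, up to such factors. In a pointwise single-index model it changes a dimension-free rate into one whose exponent is of order $1/d$.

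AMS 2020: 62G07, 62C20.

Keywords: bona fide density estimator, pointwise risk, Hellinger distance, modulus of continuity.

## §1. Motivation

Let $X_1,\ldots,X_n$ be a sample from a density $f$ on a $\sigma$-finite measure space $(\mathcal X,\nu)$. By an estimator we mean a jointly measurable function $f_n(x)=f_n(x;X_1,\ldots,X_n)\ge0$. It is *bona fide* if $\int f_n=1$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and $L_2(f,g)=\|\sqrt f-\sqrt g\|^2$ for the squared Hellinger distance.

Fast rates have often been obtained with estimates which are not densities. Parzen (1962) passed the rate $n^{-4/5}$ by allowing negative values, and Terrell and Scott (1980) did so by giving up mass 1. Rubin and Chen (1986) asked for an operation which makes such an estimator bona fide and keeps its rate. They proved that division by the total mass multiplies the loss $\int|f_n^{1/\alpha}-f^{1/\alpha}|^\alpha$, $\alpha\ge1$, by at most $2^\alpha$. Corrections which never increase the loss were given by Devroye and Györfi (1985) for absolute error, and by Gajek (1986) and Glad, Hjort and Ushakov (2003) for integrated square error.

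These results concern integrated losses. For local properties, Rubin and Chen regarded the mass condition as having little bearing, and they advised looking for a locally good estimator and normalizing it afterwards. We ask whether the local accuracy can be kept.

Fix a measurable region $\Omega\subset\mathcal X$. A *local model* assigns to each $x\in\Omega$ a class $\mathcal F_x$ of everywhere defined densities, namely those for which accuracy at $x$ is demanded. The maximal root risk is

$$r(f_n)=\sup_{x\in\Omega}\ \sup_{f\in\mathcal F_x}\Big\{E_f\big(\sqrt{f_n(x)}-\sqrt{f(x)}\big)^2\Big\}^{1/2}.\tag{1}$$

Let $R_n$ be its infimum over all estimators, and $R_n^*$ its infimum over those with $\int_\Omega f_n\le1$. A lower bound for $R_n^*$ applies to every bona fide estimator, and hence to every method of normalizing, even one which uses the data again. If $\nu(\mathcal X\setminus\Omega)>0$, spare mass can be placed outside $\Omega$, so $R_n^*$ is exactly the infimum over bona fide estimators.

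Much is known about $R_n$. Donoho and Liu (1991) showed that a Hellinger modulus governs the estimation of a linear functional over a convex class. Cai and Low (2004) and Juditsky and Nemirovski (2020) treated finite unions of convex classes in related observation schemes. That theory considers one functional at a time, whereas the mass condition ties all the points together. In a different setting, Abowd et al. (2021) found a cost of nonnegativity for differentially private counts.

Our main result may be stated as follows.

> For pointwise risks, normalization cannot be ignored: $R_n$ may tend to 0 exponentially while $R_n^*=1$. For local models built from finitely many convex sets, with contamination $1/n$, its price is described by a second modulus. For locally constant models, up to factors logarithmic in $n$ and in the size of the model,
> $$R_n^*\asymp R_n+\Gamma_n,$$
> where $\Gamma_n$ is the covering quantity (10).

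Section 2 gives the extreme example and a simple lower bound. Section 3 proves the general theorem and applies it to a smooth model. Section 4 proves the formula above and evaluates $\Gamma_n$ in two cases. The formula also explains why the effect is absent for intervals and dyadic cubes: their unions have subcovers of bounded overlap.

Throughout, $C$ denotes a positive absolute constant and $C_d$ a positive constant depending only on $d$. Their values may change from line to line.

## §2. Crude Bounds Involving the Total Mass

We begin with the classical case, in which $\mathcal F_x$ does not depend on $x$.

**Proposition 1:** There is a class $\mathcal F$ of Lebesgue densities on $\mathbb R$, taking only the values 0 and 1, such that for $\Omega=\mathbb R$ and $\mathcal F_x=\mathcal F$,

$$R_n^2\le2^{-n}\quad\text{and}\quad R_n^*=1\qquad\text{for all }n.\tag{2}$$

**Proof:** For each $m\ge1$ and each $(v,w)\in\mathbb F_2^m\times\mathbb F_2^m$, choose an interval $I_m(v,w)$ of length $2^{-m}$, all these intervals being disjoint. For a symmetric $m\times m$ matrix $S$ over $\mathbb F_2$, let $f_S$ be the indicator of $\bigcup_vI_m(v,Sv)$. Let $\mathcal F$ consist of all the $f_S$, for all $m$.

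The sample reveals $m$ and pairs $(v_i,w_i)$ with $w_i=Sv_i$, where the $v_i$ are independent and uniform. Let $f_n=1$ on those $I_m(v,w)$ for which

$$v_i\cdot w=w_i\cdot v,\qquad i=1,\ldots,n,$$

and let $f_n=0$ elsewhere. By symmetry of $S$, the condition says that $v_i\cdot(w-Sv)=0$ for all $i$. It always holds if $w=Sv$, and otherwise it has probability $2^{-n}$. This proves the first assertion.

Now let $\int f_n\le1$ and $m>n$. Choose $S$ uniformly, and let $Y$ be a further observation from $f_S$, lying in $I_m(V,SV)$. The event $F$ that $V$ is outside the span of the $v_i$ has probability at least $1-2^{n-m}$.

On $F$, take a basis $e_1,\ldots,e_m$ such that $e_1,\ldots,e_s$ have the same span as the $v_i$ and $e_{s+1}=V$. The numbers $e_i\cdot Se_j$, $i\le j$, are independent fair bits. The sample reveals only those with $i\le s$, whereas $SV$ determines $m-s$ others. So each value of $SV$ has conditional probability at most $2^{n-m}$.

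Given the sample, the law of $Y$ restricted to $F$ therefore has density at most $2^{-m}\,2^{n-m}\,2^m=2^{n-m}$. Hence $E[f_n(Y)1_F]\le2^{n-m}$, and

$$r(f_n)^2\ge E\big(\sqrt{f_n(Y)}-1\big)^2\ge1-2^{n-m}-2\cdot2^{(n-m)/2}.$$

Letting $m\to\infty$ gives $R_n^*\ge1$. The estimator 0 has $r=1$, q.e.d.

**Remark:** The supports above are Lagrangian subspaces, and the test is the commutation test familiar from stabilizer codes.

For one bounded class, such an example needs a space of infinite measure. Indeed, let $\Omega=\mathcal X$ and $\sqrt f\le M$, and put $\lambda=\max(1,\|\sqrt{f_n}\|)$. As in Rubin and Chen (1986), $\lambda-1\le\|\sqrt{f_n}-\sqrt f\|$, so $f_n/\lambda^2$ shows that $R_n^*\le(1+M\nu(\mathcal X)^{1/2})R_n$. When $\mathcal F_x$ depends on $x$, gaps occur on bounded regions too.

Our remaining lower bounds for the price of normalization rest on the next lemma. Part (a) is the usual change of measure, as in Brown and Low (1996). We put $0/0=0$.

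**Lemma 2:** Let $p$ be a density.

(a) If $g$ is a density with $\int p^2/g\le1+1/n$, then $|E_pT-a|\le2\{E_g(T-a)^2\}^{1/2}$ for every statistic $T\ge0$ and number $a$.

(b) Let $c\ge0$ be measurable on $\Omega$. Suppose that whenever $c(x)>0$, some $f_x\in\mathcal F_x$ satisfies $\sqrt{f_x(x)}\ge c(x)$ and $\int p^2/f_x\le1+1/n$. Then

$$\int_\Omega(c-2R_n^*)_+^2\le1.\tag{3}$$

**Proof:** Part (a) follows from the Cauchy–Schwarz inequality, since $(1+1/n)^{n/2}\le2$. If $\int_\Omega f_n\le1$, Jensen's inequality and Fubini's theorem give

$$\int_\Omega\big(E_p\sqrt{f_n(x)}\big)^2\,\nu(dx)\le1.\tag{4}$$

By (a), $E_p\sqrt{f_n(x)}\ge(c(x)-2r(f_n))_+$. Substitute this in (4) and let $r(f_n)$ decrease to $R_n^*$, q.e.d.

## §3. A Refined Bound Involving Two Moduli

Let $\mathcal C_1,\ldots,\mathcal C_N$ be nonempty convex sets of densities. Call $J\subset\{1,\ldots,N\}$ *$\eta$-compatible* if there are a density $p$ and densities $f_j\in\mathcal C_j$ such that $L_2(p,f_j)\le\eta$ for all $j\in J$.

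Tests between pairs of convex sets yield a collection of hypotheses which are compatible in pairs. To control the total mass we need one $p$ for the whole collection. The next lemma supplies it. Its proof uses averaged predictive densities, as in Yang and Barron (1999).

**Lemma 3:** For every $\eta>0$ there is a randomized rule which selects from the sample an $\eta$-compatible set $\hat J$, such that

$$P_f(j\notin\hat J)\le\sqrt N\,e^{-n\eta/2}\qquad\text{for all }j\text{ and all }f\in\mathcal C_j.\tag{5}$$

**Proof:** A rule is a finite collection of nonnegative functions $w_J$ of the sample, with sum 1. The rules form a convex weak\* compact subset of a finite power of $L^\infty(\nu^n)$, on which the left side of (5) is affine and continuous. By compactness, it is enough to treat finitely many pairs $(j,f)$. By the minimax theorem, it is then enough to obtain (5) on average for each prior on these pairs.

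Fix such a prior and consider only the indices which it charges. Let $m_j$ be the marginal density of the observations given $j$, and let $m$ be the unweighted average of the $m_j$. Thus $m\ge m_j/N$. Let $q_{jt}$ and $q_t$ be the conditional densities of $X_t$ given $X_1,\ldots,X_{t-1}$ under $m_j$ and $m$. Each $q_{jt}$ is a finite mixture of members of $\mathcal C_j$, so it lies in $\mathcal C_j$. Put

$$\hat J=\Big\{j:\ m_j(X_1,\ldots,X_n)>0,\ \ \sum_{t=1}^nL_2(q_t,q_{jt})\le n\eta\Big\}.$$

Since $L_2$ is jointly convex, $p=n^{-1}\sum_tq_t$ and $f_j=n^{-1}\sum_tq_{jt}$ show that $\hat J$ is $\eta$-compatible.

Let $\rho_t=\int\sqrt{q_tq_{jt}}=1-\frac12L_2(q_t,q_{jt})$, which is positive almost surely under $m_j$. Successive conditioning gives

$$E_{m_j}\prod_{t=1}^n\frac1{\rho_t}\sqrt{\frac{q_t(X_t)}{q_{jt}(X_t)}}=1.$$

The product of the square roots is $\sqrt{m/m_j}\ge N^{-1/2}$, and $1/\rho_t\ge\exp\{\frac12L_2(q_t,q_{jt})\}$. Therefore

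$$E_{m_j}\exp\Big\{\tfrac12\sum_tL_2(q_t,q_{jt})\Big\}\le\sqrt N.$$

Markov's inequality, averaged over $j$, completes the proof, q.e.d.

A *list* consists of triples $(\mathcal C_j,B_j,c_j)$, $j\le N$, with $\mathcal C_j$ as above, $B_j\subset\Omega$ measurable and $0\le c_j\le M$.

- The list *covers* the local model with tolerance $b$ if for every $x$ and $f\in\mathcal F_x$ there is a $j$ with $x\in B_j$, $f\in\mathcal C_j$ and $|\sqrt{f(x)}-c_j|\le b$.
- It is *exact* if, in addition, $x\in B_j$ and $f\in\mathcal C_j$ always imply $f\in\mathcal F_x$ and $|\sqrt{f(x)}-c_j|\le b$.

Let $c_J(x)=\max\{c_j:j\in J,\ x\in B_j\}$, with $\max\emptyset=0$, and define

$$\begin{aligned}\omega(\eta)&=\max\{|c_i-c_j|:\ \{i,j\}\text{ is }\eta\text{-compatible},\ B_i\cap B_j\ne\emptyset\},\\ \kappa(\eta)&=\min\Big\{\epsilon\ge0:\ \int(c_J-\epsilon)_+^2\le1\text{ for every }\eta\text{-compatible }J\Big\}.\end{aligned}\tag{6}$$

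The first is a form of the Donoho–Liu modulus. The second measures how far the values proposed by compatible hypotheses must be lowered before they fit under one density.

Let $\bar R_n\ge R_n$ and $\bar R_n^*\ge R_n^*$ be the minimax root risks when the sample in (1) may come from any density $g\ge(1-1/n)f$, the target still being $f(x)$. This allows one outlier on average.

**Theorem 4:** Suppose a list covers the model with tolerance $b$, and let $\eta_n=(2\log N+8\log n+4)/n$. Then

$$\bar R_n\le\omega(\eta_n)+b+\frac Mn,\qquad\bar R_n^*\le\max\{\omega(\eta_n),\kappa(\eta_n)\}+b+\frac Mn.\tag{7}$$

If the list is exact, then with $\eta=1/(16n)$,

$$\bar R_n\ge\tfrac14\omega(\eta)-b,\qquad\bar R_n^*\ge\tfrac14\max\{\omega(\eta),\kappa(\eta)\}-b.\tag{8}$$

**Proof:** Let $\mathcal C_j'$ be the set of densities $g$ such that $g\ge(1-1/n)f$ for some $f\in\mathcal C_j$. It is convex, and for such a pair $L_2(g,f)\le\int|g-f|\le2/n$. Apply Lemma 3 to the $\mathcal C_j'$ at the level $(\log N+4\log n)/n$. The bound in (5) becomes $n^{-2}$. By the triangle inequality, $\hat J$ is $\eta_n$-compatible for the original sets.

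With $\epsilon=0$ or $\epsilon=\kappa(\eta_n)$, define a non-randomized estimator by

$$\sqrt{f_n}=\sum_Jw_J\,(c_J-\epsilon)_+.$$

For the second choice, $\|\sqrt{f_n}\|\le1$. Given $x$ and $f\in\mathcal F_x$, take $j$ as in the definition of a cover. If a compatible $J$ contains $j$, then $c_j\le c_J(x)\le c_j+\omega(\eta_n)$. So $(c_J(x)-\epsilon)_+$ is within $\max\{\omega(\eta_n),\epsilon\}$ of $c_j$. For any other $J$ it is within $M$ of $c_j$. Jensen's and Minkowski's inequalities give (7).

For (8), suppose $L_2(p,f)\le\eta=1/(16n)$. Put $T=\{p>4f\}$ and $s=\int_Tp$. On $T$ we have $p\le4(\sqrt p-\sqrt f)^2$, so $s\le4\eta$. Thus $g=(1-s)f+p1_T$ is an allowed contamination of $f$. Outside $T$,

$$p^2/f=2p-f+(p-f)^2/f\le2p-f+9(\sqrt p-\sqrt f)^2,$$

and $\int_{T^c}(2p-f)\le1-s$. Hence

$$\int\frac{p^2}g\le s+\frac{1-s+9\eta}{1-s}\le1+16\eta=1+\frac1n.$$

Let $J$ be $\eta$-compatible through $p$, and let $f_n$ have maximal root risk $r$ under contamination. Lemma 2(a) and exactness give

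$$\big|E_p\sqrt{f_n(x)}-c_j\big|\le2r+b\qquad(j\in J,\ x\in B_j).$$

It follows that $\omega(\eta)\le4r+2b$. If $\int_\Omega f_n\le1$, then (4) also gives $\kappa(\eta)\le2r+b$, q.e.d.

No contamination is assumed in the rest of the paper.

Our first application is a smooth model. Let $\Omega=\mathcal X=(\mathbb R/12\mathbb Z)^d$ with Lebesgue measure. Let $\mathcal F_x$ consist of the densities for which $\sqrt f$ is 1-Lipschitz and, for some unknown unit vector $\theta$,

$$\big|\sqrt{f(x+z)}-\sqrt{f(x)}\big|\le|\theta\cdot z|\qquad\text{for }|z|\le1.\tag{9}$$

This is a single-index condition imposed at the point $x$ only.

**Corollary 5:** In this model, for $d\ge2$ and all large $n$,

$$R_n\le C_d\Big(\frac{\log n}n\Big)^{1/4},\qquad C_d^{-1}n^{-6/(d+5)}\le R_n^*\le C_d\,n^{-1/(d+2)}.$$

In particular, normalization costs a power of $n$ when $d\ge20$.

**Proof:** All densities in the model satisfy $\sqrt f\le M=1+6\sqrt d$. Let $h=(\log n/n)^{1/4}$, and partition $\Omega$ into at most $C_dh^{-d}$ cells $B$ of diameter at most $h$, each with a marked point $x_B$. Let $\theta$ range over a minimal $h$-net of the sphere, and $c$ over the multiples of $h$ in $[0,M]$. To $(B,\theta,c)$ attach the convex set of densities for which

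$$|\sqrt f-c|\le4h\quad\text{on the slab}\quad\{x_B+z:\ |z|\le\tfrac12,\ |\theta\cdot z|\le h\}.$$

By (9), the nonempty ones form a list covering the model with tolerance $h$, and $\eta_n\le C_dh^4$. Two slabs with the same centre meet in measure at least $h^2/C_d$. Hence $\omega(\eta_n)\le8h+C_d\sqrt{\eta_n}/h\le C_dh$, and (7) gives the bound for $R_n$.

A binomial proportion $\hat P$ with mean $P$ satisfies $E(\sqrt{\hat P}-\sqrt P)^2\le1/n$. So a histogram with cells of side $a$ has root risk at most $\sqrt d\,a+(na^d)^{-1/2}$. Taking $a$ of order $n^{-1/(d+2)}$ gives the upper bound for $R_n^*$.

For the lower bound, represent $\Omega$ by $[-6,6]^d$. For small $t>0$ let

$$\phi(y)=\min\{t,(|y|-1)_+\}+\beta(|y_1|-5)_+,$$

where $\beta\in(0,1)$ is chosen so that $p=\phi^2$ is a density. The two terms vary on disjoint regions, so $\phi$ is 1-Lipschitz. If $|x|>3$, then $p\in\mathcal F_x$ with $\theta$ along the first axis, and we take $f_x=p$.

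If $1-t\le|x|\le3$, put $\theta=x/|x|$. Define

$$\phi_x(y)=\max\big[\phi(y),\ \min\{t,(t+\theta\cdot(y-x))_+\}\big]\qquad\text{for }|y|\le2,$$

and $\phi_x=\phi$ elsewhere. Then $\phi_x$ is 1-Lipschitz, and $t-|\theta\cdot z|\le\phi_x(x+z)\le t$ for $|z|\le1$. It differs from $\phi$ only on the cap $\{|y|\le1+t,\ \theta\cdot y\ge1-2t\}$, whose volume is at most $C_dt^{(d+1)/2}$. Thus

$$1\le Z_x:=\int\phi_x^2\le1+C_dt^{(d+5)/2}\le1+1/n$$

when $t$ is a small enough constant multiple of $n^{-2/(d+5)}$. The density $f_x=\phi_x^2/Z_x$ belongs to $\mathcal F_x$. Since $f_x\ge p/Z_x$, it satisfies $\int p^2/f_x\le1+1/n$.

Lemma 2(b) now applies with

$$c(x)=(1+1/n)^{-1/2}\max\{\phi(x),\ t\,1_{\{|x|\ge1-t\}}\}.$$

As $\phi$ vanishes on the shell $1-t\le|x|\le1$, we have $\|c\|^2\ge(1+t^3/C_d)/(1+1/n)$. On the other hand, (3) gives $\|c\|\le1+2\cdot12^{d/2}R_n^*$. Since $nt^3\to\infty$, we obtain $R_n^*\ge t^3/C_d$, q.e.d.

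**Remark:** The non-normalized estimator need not be poor at the points where (9) fails. By Bernstein's inequality, a histogram provides a band of width $C_d(\log n/n)^{1/(d+2)}$ which contains any 1-Lipschitz $\sqrt f$ with probability at least $1-n^{-2}$. Clip $\sqrt{f_n}$ to this band and then to $[0,M]$. The result is uniformly consistent, its mass tends to 1, and it still attains the bound for $R_n$. Yet for $d\ge20$ no normalization of it keeps that rate.

## §4. An Explicit Bound Involving Windows

Assume now that $\nu(\Omega)=1$ and $\nu(\mathcal X\setminus\Omega)>0$. Let $\mathcal A$ be a countable family of nonempty measurable subsets of $\Omega$, called *windows*. Let $\mathcal F_x$ consist of the densities which are constant on some window containing $x$. The window is unknown, and nothing is assumed outside it. This is an idealized form of the local homogeneity used in pointwise adaptive smoothing; see Polzehl and Spokoiny (2003).

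Suppose that

$$\sigma=\inf\{\nu(A\cap A'):\ A,A'\in\mathcal A,\ A\cap A'\ne\emptyset\}>0.$$

Let $N_n$ be the least number of classes in a partition of $\mathcal A$ such that the union and the intersection of each class differ by measure at most $\sigma/(4n)$. For a finite family, $N_n\le|\mathcal A|$. Finally, let

$$\Gamma_n=\sup\frac{\nu(E)}{\nu(G)\sqrt{\nu(G)+n\tau}},\qquad G=\bigcup_{A\in\mathcal B}A,\qquad\tau=\sup_{A\in\mathcal B}\nu(A\cap E),\tag{10}$$

where the supremum is over nonempty $\mathcal B\subset\mathcal A$ and measurable $E\subset G$. Thus $\Gamma_n$ is large when a sizeable part of a union of windows is almost invisible from each of them.

**Theorem 6:** Suppose $n\ge\max(2,1/\sigma)$ and $N_n<\infty$, and put $\ell=\log(nN_n)$. Then

$$\frac1{C\sqrt{n\sigma}}\le R_n\le\frac{C\sqrt\ell}{\sqrt{n\sigma}},\tag{11}$$

$$\frac1C\Big(\frac1{\sqrt{n\sigma}}+\Gamma_n\Big)\le R_n^*\le C\sqrt\ell\,\Big(\frac1{\sqrt{n\sigma}}+\Gamma_n\log n\Big).\tag{12}$$

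**Proof:** *Lower bounds.* Choose windows $A,A'$ and a point $x\in A\cap A'$ with $\nu(A\cap A')\le2\sigma$. Put $\delta^2=1/\{4n\nu(A\cap A')\}\le\frac14$. Complete $\delta^21_{A'\setminus A}$ and $\delta^21_{A'}$ to densities by adding multiples of one density supported outside $\Omega$. Both belong to $\mathcal F_x$, and their roots at $x$ differ by $\delta$. Their total variation distance is $1/(4n)$, so that of the samples is at most $\frac14$. The two-point bound gives $R_n^2\ge3\delta^2/16$, which proves the lower bound in (11).

Now take $\mathcal B,G,E,\tau$ as in (10), with $\nu(E)>0$. If $\tau>\nu(E)/2$, the ratio in (10) is at most $\sqrt{2/(n\sigma)}$, and (11) suffices. Otherwise put

$$\lambda=\frac12\sqrt{\frac{\nu(G)}{\nu(G)+n\tau}},\qquad Z=\nu(G)-\lambda\nu(E),\qquad p=\frac{1_G-\lambda1_E}Z.$$

For $x\in G$ choose $A\in\mathcal B$ containing $x$. Let $a=\nu(A\cap E)$ and

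$$f_x=\frac{1_G-\lambda1_{E\setminus A}}{Z+\lambda a}\in\mathcal F_x.$$

Since $Z\ge\nu(G)/2$ and $a\le\tau$,

$$\int\frac{p^2}{f_x}=\Big(1+\frac{\lambda a}Z\Big)\Big(1-\frac{\lambda(1-\lambda)a}Z\Big)\le1+\frac{\lambda^2a}Z\le1+\frac1n.$$

Since $a\le\nu(E)/2$,

$$\sqrt{f_x(x)}\ge\nu(G)^{-1/2}\Big(1+\frac{\lambda\nu(E)}{4\nu(G)}\Big).$$

By (3), $2R_n^*\ge\lambda\nu(E)/\{4\nu(G)^{3/2}\}$. This is one eighth of the ratio in (10), and the lower bound in (12) follows.

*A list.* Let $B_i$ and $I_i$ be the union and the intersection of the $i$th class of the partition. Put $M=\sigma^{-1/2}\le\sqrt n$. For each multiple $c$ of $1/n$ in $[0,M]$, let

$$\mathcal C_{i,c}=\{f:\ c\le\sqrt f\le c+1/n\text{ on }I_i\}.$$

The triples $(\mathcal C_{i,c},B_i,c)$ with $\mathcal C_{i,c}\ne\emptyset$ cover the model with tolerance $1/n$. There are at most $n^2N_n$ of them. Write $\eta=\eta_n$ and $\omega=\omega(\eta)$, so that $1\le n\eta\le C\ell$.

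Let $J$ be $\eta$-compatible through $p$. For $(i,c)\in J$,

$$\int_{I_i}(\sqrt p-c)^2\le(\sqrt\eta+1/n)^2\le4\eta.\tag{13}$$

If $B_i$ meets $B_{i'}$, then two windows of these classes meet, and so $\nu(I_i\cap I_{i'})\ge\sigma/2$. Hence (13) gives $\omega\le6\sqrt{\eta/\sigma}$. With (7), this proves (11).

*The second modulus.* Put

$$w=(c_J-\omega)_+,\qquad u=(w-\sqrt p)_+,\qquad G_t=\{w>t\}.$$

If $(i,c)\in J$ and $A$ is a window of class $i$, then $w\le c$ on $A$, by the definition of $\omega$. Also $c^2\nu(I_i)\le1$ and $c^2\nu(A\setminus I_i)\le1/(4n)$. By (13), for each $t>0$ the set $G_t$ is therefore a union of windows $A$ satisfying

$$\int_Au^2\le5\eta,\qquad t^2\nu(A)\le2.\tag{14}$$

Let $t_0=11\sqrt{n\eta}\,\Gamma_n$. We claim that

$$t^2\nu(G_t)\le8\qquad\text{for }t\ge t_0.\tag{15}$$

If not, by adding these windows one at a time we obtain a union $G\subset G_t$ with $8<t^2\nu(G)\le10$. Let $E=G\cap\{\sqrt p\le t/2\}$. Markov's inequality gives $\nu(E)\ge\nu(G)/2$. On $E$ we have $u\ge t/2$, so $\tau\le20\eta/t^2$ by (14). Then (10) gives $\Gamma_n\ge t/(2\sqrt{30n\eta})$, contrary to $t\ge t_0$.

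Next let $t\ge t_0$ with $G_t\ne\emptyset$, and let $0<s\le2t$. Apply (10) to $G_t$ and $E=G_t\cap\{u>s\}$. Here $\tau\le5\eta/s^2$ by (14), and $\nu(G_t)\le32/s^2$ by (15). Thus

$$\nu(G_t\cap\{u>s\})\le\nu(G_t)\min(1,t_0/s).$$

Taking $E=G$ to be a single window in (10) shows that $\Gamma_n\ge(2n)^{-1/2}$. Since $t\le M\le\sqrt n$, it follows that $2t/t_0\le n$. Integrating over $s$, we obtain

$$\int_{G_t}\min(u,2t)\le\frac\epsilon2\,\nu(G_t)\quad(t\ge t_0),\qquad\text{where }\epsilon=2t_0(1+\log n).\tag{16}$$

At a point where $w>\epsilon$, the interval $(w+\epsilon)/2<t<w$ has length $(w-\epsilon)/2$, and throughout it $u\le w\le2t$. So Fubini's theorem and (16) give

$$\int(w-\epsilon)_+\,u\le2\int_\epsilon^\infty\!\!\int_{G_t}\min(u,2t)\,d\nu\,dt\le\epsilon\int(w-\epsilon)_+.\tag{17}$$

Finally, $\sqrt p\ge w-u\ge0$, and convexity of $z\mapsto z_+^2$ yields

$$p\ge(w-\epsilon)_+^2+2(w-\epsilon)_+(\epsilon-u).$$

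Integrating and using (17), we find $\int(w-\epsilon)_+^2\le1$. Thus $\kappa(\eta)\le\omega+\epsilon$, and (7) proves (12), q.e.d.

**Remark:** Suppose every $\mathcal B\subset\mathcal A$ has a subfamily $\{A_i\}$ with the same union which covers no point more than $K$ times. Then

$$\nu(E)\le\sum_i\sqrt{\tau\nu(A_i)}\le K\nu(G)\sqrt{\tau/\sigma},$$

so $\Gamma_n\le K/\sqrt{n\sigma}$. Finite families of intervals have $K=2$, and those of dyadic cubes have $K=1$. For them normalization costs at most a logarithmic factor.

We now evaluate $\Gamma_n$ for two families where the cost is larger. The first describes a constant background disturbed only beyond some hyperplane.

**Corollary 7:** Let $d\ge3$ and $\Omega=[-\frac12,\frac12]^d\subset\mathbb R^d$. Let $\mathcal F_x$ consist of the densities which are constant on $\Omega\cap H$ for some open half-space $H\ni x$ with $\nu(\Omega\cap H)>\frac23$. For all large $n$,

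$$C_d^{-1}\le n^{1/2}R_n\le C_d(\log n)^{1/2},\qquad C_d^{-1}\le n^{2/(d+1)}R_n^*\le C_d(\log n)^{3/2}.$$

**Proof:** Half-spaces with rational coefficients define the same model. We have $\frac13\le\sigma\le1$, and a grid on the unit normal and the offset gives $N_n\le(C_dn)^{d+1}$. It remains to show that $\Gamma_n$ has the order $n^{-2/(d+1)}$.

Write $y=(y',y_d)$, and fix a small $\rho>0$ depending on $d$. For rational $t\in(0,\rho)$ and rational $v\in\mathbb R^{d-1}$ with $|v|<\rho$, the half-spaces

$$H_v=\{y:\ y_d+\tfrac14+|y'|^2>|y'-v|^2-t\}$$

define windows. They cover

$$E=\{y:\ |y'|<\rho,\ -t<y_d+\tfrac14+|y'|^2<0\},$$

and $\nu(E)\ge t/C_d$. On $E\cap H_v$ we have $|y'-v|^2<t$, so $\tau\le C_dt^{(d+1)/2}$. Taking $t$ of order $n^{-2/(d+1)}$ gives the lower bound.

For the upper bound we show that always $\nu(E)\le C_d\tau^{2/(d+1)}$. By continuity of measure, we may take $\mathcal B$ finite. The set $K=\Omega\setminus G$ is compact and convex. If it is empty, Helly's theorem shows that at most $d+1$ members of $\mathcal B$ cover $\Omega$, so $\nu(E)\le(d+1)\tau$.

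Otherwise we use the theorem of Dudley (1974): for $0<\delta\le1$, a nonempty compact convex $K\subset\Omega$ is contained in an intersection $P$ of at most $C_d\delta^{-(d-1)/2}$ closed half-spaces, with every point of $P$ within distance $\delta$ of $K$. Steiner's formula gives $\nu(P\setminus K)\le C_d\delta$. If $H'$ is the complement of one of these half-spaces, then $\Omega\cap H'$ is convex and is covered by $\mathcal B$. By Helly's theorem it is covered by at most $d+1$ members. Therefore

$$\nu(E)\le C_d\big(\delta+\tau\delta^{-(d-1)/2}\big),$$

and $\delta=\tau^{2/(d+1)}$ proves the assertion. Since $\nu(G)>\frac23$ and $2/(d+1)\le\frac12$,

$$\Gamma_n\le C_d\sup_{\tau>0}\frac{\tau^{2/(d+1)}}{\sqrt{1+n\tau}}\le C_d\,n^{-2/(d+1)},$$

q.e.d.

In the second family, the density at $x$ is determined by $k$ binary features, whose choice may depend on $x$. Let $\Omega=[0,1)^d\subset\mathbb R^d$. A window is obtained by choosing $k\ge1$ coordinates and restricting each to $[0,\frac12)$ or $[\frac12,1)$. Windows correspond to subcubes of $\{0,1\}^d$ of codimension $k$.

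Lovett, Wu and Zhang (2021) used mild random restrictions to show that a union of such subcubes is nearly covered by $2^{O(k)}$ of them, for any fixed error. We use their idea with a particular restriction, which gives the exact base needed here.

**Lemma 8:** Let $A_1,A_2,\ldots$ be subcubes of codimension $k$ with union $G$, and let $D_i=A_i\setminus\bigcup_{j<i}A_j$. Then

$$\sum_i\sqrt{\nu(D_i)}\le(1+\sqrt2)^k\,\nu(G).\tag{18}$$

**Proof:** Put $a=1-2^{-1/2}$. Form a random subcube $Q$ by treating the coordinates independently: fix a coordinate at 0 with probability $a$, fix it at 1 with probability $a$, and otherwise leave it free.

We claim that $P(Q\cap D\ne\emptyset)\ge\sqrt{\nu(D)}$ for every subset $D$ of the cube. This is clear in dimension 0. Suppose the two sections of $D$ in the last coordinate have relative measures $x\ge y$. By induction the probability is at least

$$(1-a)\sqrt x+a\sqrt y\ge\sqrt{(x+y)/2}.$$

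The last inequality holds because the convex function $\sqrt{(1+z^2)/2}$ lies below its chord $1-a+az$ on $[0,1]$. This proves the claim.

Let $F_i$ be the event that $Q\subset A_i$ and $Q$ meets $D_i$. Applying the claim to the free coordinates of $A_i$ gives

$$P(F_i)\ge a^k\sqrt{2^k\nu(D_i)}=(1+\sqrt2)^{-k}\sqrt{\nu(D_i)}.$$

The $F_i$ are disjoint, since $Q\subset A_j$ prevents $Q$ from meeting $D_i$ for $i>j$. Each of them implies $Q\subset G$. A uniform point of $Q$ is uniform on the whole cube, so $P(Q\subset G)\le\nu(G)$. Summing over $i$ proves (18), q.e.d.

**Corollary 9:** In this model let $d\ge4k$ and $n\ge16^k$, and put $\ell'=\log n+k\log(2d)$. Then

$$\frac1C\le\frac{\sqrt n\,R_n}{2^k}\le C\sqrt{\ell'},\qquad\frac1{Ck}\le\frac{\sqrt n\,R_n^*}{(1+\sqrt2)^k}\le C\sqrt{\ell'}\,\log n.$$

**Proof:** Here $\sigma=4^{-k}$ and $N_n\le(2d)^k$. In (10), enumerate $\mathcal B$ and apply Lemma 8 to obtain

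$$\nu(E)\le\sum_i\min\{\tau,\nu(D_i)\}\le\sqrt\tau\,(1+\sqrt2)^k\nu(G).$$

Thus $\Gamma_n\le(1+\sqrt2)^k/\sqrt n$.

Conversely, let $a=1-2^{-1/2}$ and $m=\lfloor k/a\rfloor\le4k$. Let $\mathcal B$ consist of the subcubes which fix $k$ of the first $m$ coordinates at 1. Let $E$ be the set where exactly $k$ of these $m$ coordinates equal 1. Then $\nu(E)=\binom mk2^{-m}$ and $\tau=2^{-m}\ge1/n$, so

$$\sqrt{2n}\,\Gamma_n\ge\binom mk2^{-m/2}=(1+\sqrt2)^k\binom mka^k(1-a)^{m-k}.$$

Since $\lfloor(m+1)a\rfloor=k$, the binomial probability on the right is taken at a mode, and is at least $1/(m+1)\ge1/(5k)$. Theorem 6 completes the proof, q.e.d.

**Conclusion:** No operation makes all estimators bona fide while keeping their pointwise rates. The table collects the root risks found above. Constants and logarithmic factors are omitted, as are powers of $k$ in the last line.

| Model | $R_n$ | $R_n^*$ |
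|---|---|---|
| Class of Proposition 1 | at most $2^{-n/2}$ | $1$ |
| Pointwise single index, $d\ge2$ | at most $n^{-1/4}$ | between $n^{-6/(d+5)}$ and $n^{-1/(d+2)}$ |
| Finitely many intervals or dyadic cubes, $n\sigma\ge1$ | $(n\sigma)^{-1/2}$ | $(n\sigma)^{-1/2}$ |
| Large half-spaces, $d\ge3$ | $n^{-1/2}$ | $n^{-2/(d+1)}$ |
| $k$ binary features, $d\ge4k$, $n\ge16^k$ | $2^kn^{-1/2}$ | $(1+\sqrt2)^kn^{-1/2}$ |

We have not determined the exact logarithmic factors, or the exact exponent of $R_n^*$ in the single-index model.
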